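# A SHORT PROOF OF ROSENTHAL'S RATES FOR GIBBS SAMPLING IN VARIANCE COMPONENT MODELS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Rosenthal's 1995 bounds for the Gibbs sampler on the conjugate variance component model with $K$ groups of $J$ observations. Suppose that the group means are not all equal, that $J\ge J_0$, and that the chain starts in Rosenthal's set $R_*$. It is proved that the variation distance to the posterior after $k$ iterations is at most
$$1.1\exp\Big(-\frac{Bk}{1+\log K/\log J}\Big)+J^{-K/10}\exp\Big(-\frac{Bk}{K}\Big).$$
Here $B$ and $J_0$ depend only on the within- and between-group variances and on the priors, with the prior mean measured from the grand mean. This one inequality implies both of Rosenthal's bounds, the second after a necessary correction which matters only when $J>K^3$.

*AMS subject classifications.* Primary 60J05; secondary 62F15.

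*Key words and phrases.* Gibbs sampler, variance component model, rate of convergence, drift condition, one-shot coupling.

## 1. Introduction

The Gibbs sampler ([5], [4]) is a routine way to sample from the posterior of a hierarchical model, and it is natural to ask how its running time grows with the size of the model. An early answer was given by Rosenthal [13], for the variance component model with $K$ groups of $J$ observations. His theorem, which assumes that $J$ is large and that the chain starts in a specified set $R_*$, has two parts. Part (a) bounds the distance to stationarity by a term that decays on the time scale $1+\log K/\log J$, plus an error of order $ke^{-cK}$ after $k$ iterations. Since this error grows with $k$, part (b) supplies a second, subexponential bound which tends to zero.

The proof in [13] takes seven lemmas. It approximates the chain by a three-dimensional dynamical system, finds the fixed point of that system, builds a minorizing measure there, and estimates the tails of the posterior density. Part (b) then needs a separate argument, with sets that grow with $k$.

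Later work has treated neighboring questions. Hobert and Geyer [7] studied geometric ergodicity for this model, and Jones and Hobert [9] obtained numerical bounds for a fixed data set by the drift and minorization method of [14]. Yang and Rosenthal [17] restricted the drift condition to a "large set" and applied this to the case $J=1$ with known error variance; their bound also has terms that grow with $k$. Wasserstein contraction is used for related two-block samplers in [10], [3] and [8], when $J$ grows faster than a power of $K$. Ascolani and Zanella [1] proved asymptotic bounds for a wide class of hierarchical models, with random data and warm starts. We know of no proof of Rosenthal's theorem itself other than the original one.

Here we derive both parts from a single stronger inequality (Theorem 1). The proof uses no fixed point, no minorizing measure and no growing sets, and the posterior enters only through its stationarity. The one result we quote is a standard inequality between variation distance and relative entropy. The statement in [13] needs three small qualifications, which are listed after Theorem 1.

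Several ingredients are borrowed. From [13] we keep the three statistics that drive the chain, the use of a set that is hard to leave, and the plan of contracting to the scale $K^{-1/2}$ before seeking overlap. The observation that a small between-group variance tends to grow is also made there. Running two chains with common noise and comparing their laws only at the last step is the one-shot coupling of Roberts and Rosenthal [12]. Common noise is applied to random effects models in [10], and to the present sampler, by simulation, in [15]. Our Lemma 2 is a variant of Harris' theorem, with a proof in the spirit of Hairer and Mattingly [6]. The main new ingredient is a drift function in product form (Lemma 5), which replaces both the posterior estimates and the separate argument for part (b).

Section 2 fixes notation, and Section 3 describes the model and states Theorem 1. Section 4 proves the general lemma, which Section 5 applies. The Appendix shows that each of the three qualifications is necessary.

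## 2. The Gibbs sampler and variation distance

Given a distribution $\pi$ on a product space, one iteration of the Gibbs sampler redraws each coordinate in a fixed order from its conditional law under $\pi$, given the current values of the rest. This defines a Markov chain $x^{(0)},x^{(1)},\dots$ whose kernel $P$ satisfies $\pi P=\pi$. We write $Pf(x)=\int f(x')P(x,dx')$, and $E[X;A]$ for $E[X1_A]$.

The variation distance between probability measures is
$$\|\pi_1-\pi_2\|_{\rm var}=\sup_A|\pi_1(A)-\pi_2(A)|.$$
It does not increase when a Markov kernel is applied to both measures. We shall use the Bretagnolle–Huber inequality ([2]; [16], Lemma 2.6):
$$\|\pi_1-\pi_2\|_{\rm var}\le 1-\tfrac12e^{-{\rm KL}(\pi_1,\pi_2)},\qquad {\rm KL}(\pi_1,\pi_2)=\int\log\frac{d\pi_1}{d\pi_2}\,d\pi_1. \tag{1}$$

## 3. The model and main result

For $1\le i\le K$ and $1\le j\le J$, the model is
$$Y_{ij}\sim N(\theta_i,\sigma_e^2),\qquad \theta_i\sim N(\mu,\sigma_\theta^2),$$
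$$\sigma_\theta^2\sim{\rm IG}(a_1,b_1),\qquad \sigma_e^2\sim{\rm IG}(a_2,b_2),\qquad \mu\sim N(\mu_0,\sigma_0^2),$$
with conditional independence at each level. The numbers $a_1,b_1,a_2,b_2,\sigma_0^2$ are positive, and ${\rm IG}(a,b)$ is the law of $2b/\chi^2_{2a}$. Let $\bar Y_i$ be the group means and $\bar{\bar Y}$ the grand mean, and put
$$v_1=\frac1{JK}\sum_{i,j}(Y_{ij}-\bar Y_i)^2,\qquad v_2=\frac1K\sum_i(\bar Y_i-\bar{\bar Y})^2.$$

Let $\pi$ be the posterior law of $x=(\sigma_\theta^2,\sigma_e^2,\mu,\theta_1,\dots,\theta_K)$. The Gibbs sampler draws, in order,
$$\sigma_\theta^2\sim{\rm IG}\Big(a_1+\tfrac K2,\ b_1+\tfrac12\sum_i(\theta_i-\mu)^2\Big),\qquad \sigma_e^2\sim{\rm IG}\Big(a_2+\tfrac{JK}2,\ b_2+\tfrac12\sum_{i,j}(Y_{ij}-\theta_i)^2\Big),$$
$$\mu\sim N\Big(\frac{\sigma_\theta^2\mu_0+\sigma_0^2\sum_i\theta_i}{\sigma_\theta^2+K\sigma_0^2},\ \frac{\sigma_\theta^2\sigma_0^2}{\sigma_\theta^2+K\sigma_0^2}\Big),\qquad \theta_i\sim N\Big(\frac{J\sigma_\theta^2\bar Y_i+\sigma_e^2\mu}{J\sigma_\theta^2+\sigma_e^2},\ \frac{\sigma_\theta^2\sigma_e^2}{J\sigma_\theta^2+\sigma_e^2}\Big).$$
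As in [13], $R_*$ is the set of states with
$$\frac1K\sum_i(\theta_i-\mu)^2\ge\frac1{10}\Big(v_2-\frac{v_1}{J-1}\Big),\quad \frac1{JK}\sum_{i,j}(Y_{ij}-\theta_i)^2\le10(v_1+v_2),\quad \Big|\frac1K\sum_i\theta_i-\bar{\bar Y}\Big|\le10.$$
Finally, set
$$L=1+\frac{\log K}{\log J},\qquad D=\frac KJ\log k+\frac{K^6}{J^2}.$$

**THEOREM 1.** *Suppose that $v_2>0$. There are positive numbers $J_0$, $B$ and $B'$, depending only on $v_1$, $v_2$, $a_1$, $b_1$, $a_2$, $b_2$, $\sigma_0^2$ and $|\mu_0-\bar{\bar Y}|$, such that for all $J\ge J_0$, all $K$, all $k\ge1$ and every starting distribution concentrated on $R_*$,*
$$\|\mathscr L(x^{(k)})-\pi\|_{\rm var}\le1.1\,e^{-Bk/L}+J^{-K/10}e^{-Bk/K}. \tag{2}$$
*In particular,*

(a) $\ \|\mathscr L(x^{(k)})-\pi\|_{\rm var}\le1.1\,e^{-Bk/L}+e^{-K/10}$;

(b) $\ \|\mathscr L(x^{(k)})-\pi\|_{\rm var}\le2.1\exp\big(-B'\sqrt k/\max(1,D)\big)$.

**REMARKS.**

1. Parts (a) and (b) correspond to the two parts of Theorem 1 of [13]. The error term in (a) is there $kA_1e^{-A_2K}$, so we have removed the factor $k$. Unlike either part, (2) decays geometrically in $k$. We have not tried to obtain good numerical constants.

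2. In [13], part (b) is printed with $D$ in place of $\max(1,D)$. That version fails as $J\to\infty$ with $K$ and $k$ fixed. The argument in [13] has error terms of order $e^{-c\sqrt k}$, so it too gives at most the version above. The two versions agree whenever $D\ge1$, and in particular whenever $J\le K^3$. The printed version also follows from (2) when $k\ge J^2$, since then $\sqrt k/D\le k/K\le k/L$.

3. The other two qualifications are tacit in [13]. We need $v_2>0$, although $v_1=0$ is allowed. Also, dependence on "the priors" must include the position of $\mu_0$ relative to $\bar{\bar Y}$.

## 4. The main lemma

The following lemma applies to any Markov chain. Condition (i) says that $R$ is pseudo-small in the sense of [11]. The drift function in (ii) vanishes on $R$, and as a result the slow rate $\gamma$ appears in the conclusion only with the small coefficient $\eta$.

**LEMMA 2.** *Let $P$ be a Markov kernel with stationary distribution $\pi$, and let $R$ be a measurable set. Let $F$ be a finite measurable function with $F=0$ on $R$ and $F\ge1$ off $R$. Suppose that for some integer $m\ge1$ and some positive $\varepsilon\le1/11$, $\eta\le1/16$ and $\gamma\le1/m$,*

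(i) $\ \|P^m(x,\cdot)-P^m(\tilde x,\cdot)\|_{\rm var}\le1-\varepsilon$ *for all* $x,\tilde x\in R$;

(ii) $\ PF\le(1-\gamma)F+\gamma\eta$.

*Then for every distribution $\pi_0$ concentrated on $R$ and every $k\ge0$,*
$$\|\pi_0P^k-\pi\|_{\rm var}\le1.1\,e^{-\varepsilon k/m}+18\,\eta\,e^{-\varepsilon\gamma k/4}.$$

**PROOF.** Put $Q=P^m$ and $\Gamma=1-(1-\gamma)^m\ge m\gamma/2$. Iterating (ii) gives $QF\le(1-\Gamma)F+\Gamma\eta$. For $\ell>0$, stationarity then gives
$$\pi(\min(F,\ell))\le\pi\big(\min((1-\Gamma)^jF+\eta,\ \ell)\big).$$
Letting $j\to\infty$ and then $\ell\to\infty$ shows that $\pi(F)\le\eta$.

Let $\omega_j=\pi_0Q^j-\pi$ and $f_j=|\omega_j|(F)$. The positive and negative parts $\omega_j^\pm$ both have mass $p_j=\|\pi_0Q^j-\pi\|_{\rm var}$. By (i), for all states $x,\tilde x$ and all measurable $A$,
$$Q(x,A)-Q(\tilde x,A)\le1-\varepsilon+\varepsilon\big(F(x)+F(\tilde x)\big).$$
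Integrating against $\omega_j^+(dx)\,\omega_j^-(d\tilde x)/p_j$ gives the first inequality below, which is trivial if $p_j=0$. The second follows from $|\omega_{j+1}|\le|\omega_j|Q$:
$$p_{j+1}\le(1-\varepsilon)p_j+\varepsilon f_j,\qquad f_{j+1}\le(1-\Gamma)f_j+2\Gamma\eta\,p_j.$$

With $r=1-\varepsilon\Gamma/2$, we claim that
$$p_j\le(1-\varepsilon)^j+16\eta r^j,\qquad f_j\le8\eta r^j.$$
This holds for $j=0$, since $f_0\le\pi(F)\le\eta$. If it holds for $j$, then $p_j\le2r^j$, and the recursions give
$$p_{j+1}\le(1-\varepsilon)^{j+1}+16\eta r^j(1-\varepsilon/2),\qquad f_{j+1}\le8\eta r^j(1-\Gamma/2).$$
This proves the claim. To finish, take $j=\lfloor k/m\rfloor$ and use $(1-z)^j\le1.1e^{-zk/m}$ for $0<z\le1/11$. □

## 5. The proof of Theorem 1

We shall apply Lemma 2 to a set $R\supseteq R_*$. Lemma 3 shows that $R$ is hard to leave, Lemma 4 gives condition (i), and Lemma 5 shows that the chain drifts back toward $R$.

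Translate the data, the location parameters and $\mu_0$ so that $\bar{\bar Y}=0$. The letters $C$ and $c$ denote positive constants that depend only on the quantities listed in Theorem 1, and may change from line to line. Throughout, $J\ge3$ is assumed to exceed a sufficiently large such constant. Since $v_2>0$, we have $K\ge2$. Note also that $1\le L\le K$ and $J^L=JK$.

For $z\in\mathbb R^K$ write $\|z\|^2=K^{-1}\sum_iz_i^2$, and identify scalars with constant vectors. Let $y=(\bar Y_1,\dots,\bar Y_K)$, so that $\|y-a\|^2=v_2+a^2$ for every scalar $a$. Put $\nu=v_1+2b_2/(JK)$, so that $c/(JK)\le\nu\le C$. An iteration depends on the current state only through
$$t=\frac1K\sum_i\theta_i,\qquad\alpha=\frac{2b_1}K+\|\theta-\mu\|^2,\qquad\beta=\nu+\|\theta-y\|^2,$$
and these satisfy $t^2\le\beta$. To write the iteration explicitly, take independent variables
$$G_1\sim\frac{\chi^2_{K+2a_1}}K,\qquad G_2\sim\frac{\chi^2_{JK+2a_2}}{JK},\qquad Z_0\sim N(0,1),\qquad Z\sim N(0,I_K),$$
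and set
$$S=\frac\alpha{G_1},\qquad T=\frac\beta{JG_2},\qquad\lambda=\frac S{S+K\sigma_0^2},\qquad q=\frac T{S+T},\qquad\tau^2=\frac{ST}{S+T}.$$
The next state is $x'=(S,JT,\mu',\theta')$, where
$$\mu'=t+w,\qquad w=\lambda(\mu_0-t)+\sigma_0\sqrt\lambda\,Z_0,\qquad\theta'=y+q(\mu'-y)+\tau Z. \tag{3}$$
A prime will always denote a value at $x'$.

We have $EG_1=1+2a_1/K$, ${\rm Var}\,G_1\le C/K$ and $EG_1^{-1},EG_2^{-1}\le C$. Call a step *good* if
$$\Lambda:=\frac{1+G_1+Z_0^2/K+\|Z\|^2}{G_2}\le J^{1/3}.$$
The numerator has the law of $1+\chi^2_{2K+2a_1+1}/K$. Since $E(\chi_n^2)^K\le(n+2K)^K$, and $E(\chi_n^2)^{-K}\le(n-2K)^{-K}$ for $n>2K$, we get $E\Lambda^K\le C^K$. By Markov's inequality,
$${\rm Prob}(\text{the step is not good})\le(CJ^{-1/3})^K\le J^{-K/4}. \tag{4}$$

Now let
$$R=\{\alpha\ge1/N,\ \beta\le N^2\},\qquad\text{where } N\ge20/v_2\ \text{ and }\ N^2\ge10(v_1+v_2)+2b_2. \tag{5}$$
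Then $R_*\subseteq R$ for large $J$. Lemmas 3 and 4 hold for any such constant $N$, with constants depending on $N$. Its value is chosen in Lemma 5, whose proof does not use them.

**LEMMA 3.** *A good step from $x\in R$ ends in $R$, and satisfies*
$$q+\tau\|Z\|+\|\theta'-y\|\le CJ^{-1/3}\sqrt\beta.$$

**PROOF.** We have $q^2\le T/S\le NTG_1$, $\tau^2\le T$ and $\sigma_0^2\lambda\le S/K$. Therefore
$$q^2+\tau^2\|Z\|^2+q^2\sigma_0^2\lambda Z_0^2\le CT\big(G_1+\|Z\|^2+Z_0^2/K\big)\le C\beta\Lambda/J\le CJ^{-2/3}\beta.$$
As $|t|\le N$, the stated bound follows from (3). For large $J$ it gives $\|\theta'-y\|\le\sqrt{v_2}/2$. Hence $\beta'\le N^2$, and
$$\alpha'\ge(\|y-\mu'\|-\|\theta'-y\|)^2\ge v_2/4\ge1/N.\qquad\square$$

**LEMMA 4.** *There are a constant $\varepsilon>0$ and a positive integer $m\le11L$ such that $\|P^m(x,\cdot)-P^m(\tilde x,\cdot)\|_{\rm var}\le1-\varepsilon$ for all $x,\tilde x\in R$.*

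**PROOF.** Let $n=\lceil4L\rceil$ and $m=2n+1$. Run chains from $x$ and $\tilde x$ for $2n$ steps, with the same $G_1,G_2,Z_0,Z$ at each step. A tilde marks the second chain, and $\Delta f=\tilde f-f$. Let $\mathscr E$ be the event that all these steps are good. By (4), ${\rm Prob}(\mathscr E^c)\le10KJ^{-K/4}\le1/4$.

On $\mathscr E$, Lemma 3 keeps both chains in $R$ and gives $\beta^{(j+1)}\le\nu+J^{-1/2}\beta^{(j)}$. Thus $\beta^{(j)}\le2\nu+N^2/(JK)\le C\nu$ for $j\ge2L$. By Lemma 3 again, at times $n,\dots,2n$ both chains satisfy
$$\beta\le C\nu,\qquad\|\theta-y\|\le CJ^{-1/3}\sqrt\nu. \tag{6}$$
We measure the distance between the chains by
$$\rho=J^{1/6}\nu^{-1/2}\|\Delta\theta\|+|\Delta\mu|.$$
On $\mathscr E$, at the same times,
$$|\Delta t|\le CJ^{-1/6}\rho,\qquad|\Delta\log\alpha|\le C\rho,\qquad|\Delta\log\beta|\le CJ^{-1/2}\rho. \tag{7}$$
The first bound holds because $|\Delta t|\le\|\Delta\theta\|$. The second holds because $|\Delta\sqrt\alpha|\le\|\Delta\theta\|+|\Delta\mu|$ and $\alpha,\tilde\alpha\ge1/N$. The third follows from (6) and $|\Delta\log\beta|\le\|\Delta\theta\|(\|\theta-y\|+\|\tilde\theta-y\|)/\nu$.

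*Contraction.* Both $\log q$ and $\log\tau$ are 1-Lipschitz in each of $\log S$ and $\log T$. Since $|a-b|\le\max(a,b)|\log a-\log b|$ for $a,b>0$, (7) gives
$$|\Delta q|\le C\rho\max(q,\tilde q),\qquad|\Delta\tau|\le C\rho\max(\tau,\tilde\tau).$$
Write $\theta'-y=q(t-y)+\tau Z+qw$. Lemma 3, (6) and (7) then yield
$$\|\Delta\theta'\|\le CJ^{-1/3}\sqrt\nu\,(\rho+|w|+|\tilde w|),\qquad|\Delta\mu'|\le CJ^{-1/6}\rho+|w|+|\tilde w|.$$
So on $\mathscr E$, for $n\le j<2n$ and with $w^{(j)}=\mu^{(j+1)}-t^{(j)}$,
$$\rho^{(j+1)}\le J^{-1/8}\rho^{(j)}+C\big(|w^{(j)}|+|\tilde w^{(j)}|\big). \tag{8}$$

For a step from any state of $R$,
$$Ew^2\le CE\lambda\le C\min(1,\alpha/K)\le C\min\big(1,(1+\mu^2)/K\big).$$
Using the two terms of the minimum in turn, we get for $j\ge1$
$$E\big[(\mu^{(j)})^2;\,x^{(j-1)}\in R\big]\le C,\qquad E\big[(w^{(j)})^2;\,x^{(j-1)},x^{(j)}\in R\big]\le C/K,$$
and likewise for the second chain. The first bound and (6) give $E[\rho^{(n)};\mathscr E]\le C$. The second bound and (8) then give
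$$E[\rho^{(2n)};\mathscr E]\le CJ^{-n/8}+CK^{-1/2}\le CK^{-1/2}.$$
By Markov's inequality, with probability at least $1/2$ the event $\mathscr E$ occurs and $\rho^{(2n)}\le CK^{-1/2}$.

*The last step.* Suppose that this happens, and compare the laws of the next step from $x^{(2n)}$ and $\tilde x^{(2n)}$. The conditional law of $\theta'$ given $(S,T,\mu')$ is the same for both. By the chain rule, the relative entropy is therefore the sum of two inverse gamma terms and one normal term. With $g(z)=e^z-1-z$, it equals
$$\Big(a_1+\frac K2\Big)g(\Delta\log\alpha)+\Big(a_2+\frac{JK}2\Big)g(\Delta\log\beta)+(\Delta t)^2\,E\frac{(1-\lambda)^2}{2\sigma_0^2\lambda}.$$
The last expectation is at most $KE(1/S)\le CK$, and $g(z)\le Cz^2$ for bounded $z$. By (7), the sum is at most $CK\rho^2\le C$. Averaging (1) over the pair of states at time $2n$ proves the lemma with $\varepsilon=e^{-C}/4$. □

**LEMMA 5.** *There are a constant $N$ satisfying (5) and a finite function $W\ge1$ such that $PW\le(1-c/K)W$ off $R$ and $P(W^2)\le C$ on $R$.*

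We first deduce the theorem, and then prove this lemma.

**PROOF OF THEOREM 1.** Take $m$ and $\varepsilon$ from Lemma 4 and $c$ from Lemma 5, decreasing them so that $\varepsilon,c\le1/11$. Let
$$F=W1_{R^c},\qquad\gamma=c/K\le1/m,\qquad\eta=J^{-K/10}/18.$$
Off $R$ we have $PF\le PW\le(1-\gamma)F$. On $R$, the Cauchy–Schwarz inequality, Lemma 3 and (4) give $PF\le CJ^{-K/8}$. For large $J$ this is at most $\gamma\eta$, whatever the value of $K$. Lemma 2 now gives (2), with $B=\min(\varepsilon/11,\varepsilon c/4)$.

Part (a) is immediate. For (b), note that $L\le2$ if $K\le J$, while $L\le K\le D$ if $K>J$. Hence $k/L\ge\sqrt k/(2\max(1,D))$. Also $K/10+Bk/K\ge2\sqrt{Bk/10}\ge B\sqrt k/2$. So (b) holds with $B'=B/2$. □

**PROOF OF LEMMA 5.** A state lies outside $R$ because $\beta$ is large or because $\alpha$ is small, and we use one function for each possibility. Put $u_0=v_2/8$ and
$$u=\min(\alpha,u_0),\qquad U=t^2+\beta/K,\qquad H=(u_0-u)^2.$$
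We shall show that at every state
$$K(PU-U)\le C_1-c_1u\beta,\qquad K(PH-H)\le C_1u-c_1, \tag{9}$$
with positive constants $C_1,c_1$ that do not involve $N$. The first drift is weak when $u$ is small, which is exactly when the second is effective.

*The drift of $U$.* By (3) and convexity, $E[\mu'^2\mid S,T]\le(1-\lambda)t^2+C\lambda$. Since $q\le1$ and $q\lambda\le\tau^2/(K\sigma_0^2)$, it follows that
$$E[t'^2\mid S,T]=q^2E[\mu'^2\mid S,T]+\tau^2/K\le(1-\lambda)t^2+C\tau^2/K,$$
$$E[\beta'\mid S,T]=\nu+q^2\big(v_2+E[\mu'^2\mid S,T]\big)+\tau^2\le C+t^2+\tau^2.$$
Let $p=S/(S+\sigma_0^2)$. Then $p\le\min(1,K\lambda)$ and $\tau^2\le p(\sigma_0^2+T)$. As $\beta\ge t^2$,
$$K\big(E[U'\mid S,T]-U\big)\le C+C\tau^2-K\lambda t^2-(\beta-t^2)\le C-p(\beta-CT).$$
The variables $p$ and $T$ are independent, and $ET\le C\beta/J$. So $K(PU-U)\le C-\frac12\beta\,Ep$ for large $J$. By Jensen's inequality, $Ep\ge\alpha/(\alpha+\sigma_0^2EG_1)\ge cu$. This proves the first half of (9).

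*The drift of $H$.* We have $\theta'-\mu'=(1-q)(y-\mu')+\tau Z$. Put $d=v_2+\mu'^2$. Given $G_1,G_2,Z_0$, the variable $\|\theta'-\mu'\|^2$ has mean
$$M=(1-q)^2d+qS=S+(1-q)^2(d-S-T) \tag{10}$$
and variance $(4(1-q)^2d\tau^2+2\tau^4)/K\le2M^2/K$.

We claim that $M\ge\min(S,2u_0)$ on a good step. If $S\ge v_2/2$, the first expression in (10) is at least $v_2/4=2u_0$, because one of $q$ and $1-q$ is at least $1/2$. Suppose that $S<v_2/2$. Then $1-\lambda\ge c$ and $\lambda\le C/K$, so solving (3) for $t$ gives $t^2\le C(d+Z_0^2/K)$. Also $\|\theta-t\|^2\le\alpha=SG_1\le CG_1$. Hence
$$\beta\le C\big(1+t^2+\|\theta-t\|^2\big)\le Cd\,\big(1+G_1+Z_0^2/K\big),$$
and so $T\le Cd\Lambda/J\le d/2$ for large $J$. As $S\le d/2$ too, the second expression in (10) is at least $S$. The claim follows.

Now $\min(S,2u_0)\ge u\min(1/G_1,2)\ge u(2-G_1)$. Set
$$b=\min(2b_1,u_0),\qquad\zeta=(2-G_1)\,\|\theta'-\mu'\|^2/M.$$
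On a good step, $\alpha'\ge b/K+u\zeta$, and hence $H'\le(u_0-b/K-u\zeta)^2$. On any step, $H'\le u_0^2$. The conditional mean and variance above give $E\zeta=1-2a_1/K$ and $E\zeta^2\le1+C/K$. Expanding the square and using (4), we obtain
$$PH\le\Big(u_0-u-\frac bK\Big)^2+\frac{Cu}K+u_0^2J^{-K/4}\le H+\frac{Cu-bu_0}K+u_0^2J^{-K/4}.$$
For large $J$ the last term is at most $bu_0/(2K)$. This proves the second half of (9).

*The product.* Choose $N\ge\max(1,u_0^2,8C_1/c_1)$ satisfying (5), and let
$$W=\sqrt{(N^2+U)(N+H)}.$$
By the inequality of arithmetic and geometric means,
$$\frac{W'}W\le\frac12\Big(\frac{N^2+U'}{N^2+U}+\frac{N+H'}{N+H}\Big).$$
Taking expectations and using (9), $U\le2\beta$ and $H\le N$, we get
$$2K\Big(\frac{PW}W-1\Big)\le\frac{C_1}{N^2}-\frac{c_1}{2N}+u\Big(\frac{C_1}N-\frac{c_1\beta}{N^2+2\beta}\Big).$$
The last term is negative if $\beta>N^2$, and is at most $C_1/N^2$ if $\alpha<1/N$. So off $R$ the right side is at most $2C_1/N^2-c_1/(2N)\le-c_1/(4N)$. On $R$, (9) gives $P(W^2)\le2N(N^2+PU)\le C$. □

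## APPENDIX

**Why the qualifications are needed.** Nothing here is used in the proof of Theorem 1. Each example gives two starting points in $R_*$ whose laws at time $k$ stay apart while the unqualified bound tends to zero, contradicting the triangle inequality. We keep the notation of (3), with $\bar{\bar Y}=0$.

*The denominator in (b).* Fix $K$, $k\ge1$, $v_1$ and $y\ne0$, take $\mu_0=0$, and start from $\theta=y$ with $\mu=0$ or $\mu=1$. As $J\to\infty$, at each step $T\to0$ and $\theta'\to y$ in probability. So $(\sigma_\theta^2,\mu)$ converges in law to the chain
$$S=(2b_1/K+v_2+\mu^2)/G_1,\qquad\mu'=\sigma_0\sqrt\lambda\,Z_0.$$
Here $\mu'^2$ is almost surely a strictly increasing function of $\mu^2$, so the two limiting laws at time $k$ differ. But $\exp(-B'\sqrt k/D)\to0$.

In the other two examples $K\to\infty$. Call a step *typical* if $G_1$, $G_2$ and $\|Z\|$ are within $K^{-1/4}$ of $1$ and $|Z_0|\le K^{1/4}$. By Chernoff's bound, a step fails to be typical with probability at most $Ce^{-c\sqrt K}$.

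*The position of the prior mean.* Fix $v_1$, $v_2>0$ and the priors. Take $J=K$, and shift the data so that $\mu_0=K^{3/4}$ after centering. In this example $C$ and $c$ do not depend on $\mu_0$. With $h=\min(1,\sqrt{v_2})/2$, consider the sets
$$\{\|\theta-y\|\le h,\ |\mu|\le1\},\qquad\{\|\theta-y\|\le h,\ |\mu-\mu_0|\le\mu_0/2\}.$$
They are disjoint for large $K$, and both meet $R_*$.

A typical step from either set has $S\ge c$ and $T\le C/K$. From the first set, $\lambda\le C/K$, so $|\mu'|\le h+CK^{-1/4}$. From the second, $S\ge cK^{3/2}$, so $1-\lambda\le CK^{-1/2}$ and $|\mu'-\mu_0|\le CK^{1/4}$. In both cases $\|\theta'-y\|\le CK^{-1/4}$. Typical steps therefore preserve both sets, and the distance between the two laws at time $k=K^{10}$ tends to $1$. With constants independent of $\bar{\bar Y}$, both bounds of [13] would tend to $0$.

*The condition $v_2>0$.* Take $v_2=0$, $v_1=1$ and $\mu_0=0$. Fix $J$, on which constants may now depend, and start from $\theta=\mu=1$ or $\theta=\mu=-1$. Consider a typical step from a state with $\alpha\le K^{-1/2}$ and $|t|\le2$. It has $T\ge c$, $1-q\le CS$ and $\tau^2\le S$, so (3) gives
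$$\alpha'\le2b_1/K+(1+CK^{-1/4})\alpha,\qquad|t'-t|\le C\sqrt\alpha.$$
During $k=\lfloor K^{1/4}\rfloor$ typical steps we thus have $\alpha\le CK^{-3/4}$, and $t$ moves by at most $CK^{-1/8}$. With probability tending to $1$, the sign of $t^{(k)}$ then identifies the starting point, whereas the bound in part (a) of [13] would tend to $0$.
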